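\documentclass{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}

\title{Geometric cascades in the optimal selection of time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel of a delayed feedback in a nonlinear differential equation is optimized over all measures on $[0,b]$, with a tracking cost and the measure norm as penalty. The data are smooth and the time horizon exceeds $3b$. The switching function is shown to solve an obstacle problem of order six, with a coefficient $\gamma$ generated by the kink of the state at the initial time. Where $\gamma<0$, optimal delays are isolated. On either side of a point with $\gamma>0$, an optimal kernel has vanishing mass density, or is distributed, or is a cascade of infinitely many discrete delays with the limiting ratio $0.3194\ldots$. Cascades are forced if the penalty is small and the target is close to the state of an identifiable $C^1$ kernel with $\gamma>0$ and finitely many sign changes. Every global minimizer then replaces each simple interior zero of that kernel by two cascades. Hence there are open sets of targets, containing polynomials, for which no finite number of delays is optimal. The results extend to reaction-diffusion systems on a torus.
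\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{}{Cascades of optimal time delays}

\section{Introduction}\label{S1}
This paper is concerned with the number and the position of optimal time delays for the equation
\begin{equation}\label{state}
\begin{array}{rcll}
\dot x(t)+f(x(t))&=&\displaystyle A\int_{[0,b]}x(t-s)\,d\mu(s)+g(t)&\mbox{ in }(0,T),\\[2ex]
x(t)&=&\varphi(t)&\mbox{ in }[-b,0].
\end{array}
\end{equation}
The nonlinearity $f:\R^n\to\R^n$, the matrix $A\in\R^{n\times n}$, the functions $g$ and $\varphi$, and the numbers $b,T>0$ are fixed. The kernel $\mu$ ranges over the space $\M$ of real Borel measures on $[0,b]$, with the total variation norm $\|\mu\|$. The choice $\mu=\sum_{i=1}^m\kappa_i\delta_{\tau_i}$ gives $m$ discrete delays $\tau_i$ with weights $\kappa_i$, and a density gives a distributed delay.

Let $x[\mu]$ be the solution of \eqref{state}. For a target $x_d$ and $\nu>0$ we consider
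\begin{equation}\label{OP}
\min_{\mu\in\M}\ j(\mu)+\nu\|\mu\|,\qquad j(\mu)=\frac12\int_0^T|x[\mu](t)-x_d(t)|^2\,dt .
\end{equation}
The measure norm is the usual penalty for obtaining few Dirac masses.

Such problems come from the design of delayed feedback in the sense of Pyragas \cite{Py}. Distributed kernels were optimized by Nestler, Sch\"oll, and Tr\"oltzsch \cite{NST}. Casas, Mateos, and Tr\"oltzsch \cite{CMT1} introduced \eqref{OP} for a parabolic equation and proved existence and first-order conditions. In \cite{CMT2} they pointed out that the structure of the measure, including the number and location of its atoms, is not known in advance, and they optimized a prescribed number of delays instead. For prescribed numbers of delays, Kunisch and Tr\"oltzsch \cite{KT} gave a second-order analysis that is global in time, going beyond the local differentiability results of \cite{HL}. They found that the second derivative of the state with respect to a delay is driven by an impulse, whose strength is $AJ$ with
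\begin{equation}\label{J}
J=\dot x(0^+)-\dot\varphi(0).
\end{equation}

These works leave open whether finitely many delays are optimal, and what an optimal kernel looks like otherwise. Finite sums of Dirac masses are known to be optimal in some related situations: with finitely many observations \cite{Bo}, with memory kernels that may depend on time \cite{BCT}, and for certain frequency controls in quantum systems \cite{FHK}. These results do not apply to \eqref{OP}.

We show that the kink \eqref{J} governs the answer. For smooth data and $T>3b$, the switching function $\lambda$ of the nonlocal problem \eqref{OP} satisfies
\[
\lambda^{(6)}=h-\gamma\,\mu,\qquad \gamma=|AJ|^2-\langle p,D^2f(x)(AJ,AJ)\rangle,
\]
where $p$ is the adjoint state and $h$ has bounded variation. We draw two conclusions.

The first, Theorem \ref{T1}, concerns every local minimizer. Its delays are isolated where $\gamma<0$. Where $\gamma>0$, it has no Cantor part, and on either side of a point it has vanishing mass density, or is distributed, or is a \emph{cascade}. The latter is an infinite sequence of discrete delays whose distances to the limit point, and whose weights, decrease with the asymptotic ratio
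\begin{equation}\label{rho}
\rho=\tfrac12\Big(1+\sqrt6-\sqrt{3+2\sqrt6}\Big)=0.3194\ldots .
\end{equation}

The second, Theorem \ref{T2}, is the main result. It says that cascades are unavoidable in the basic situation where a distributed kernel is to be recovered from its state. Suppose that this kernel is of class $C^1$, is identifiable, has finitely many sign changes, and gives $AJ\ne0$. For small $\nu$ and all targets within distance $\nu$ of its state, in a norm of third derivatives, every global minimizer opens a gap of width of order $\nu^{1/7}$ around each simple interior zero of the kernel. The gap is filled with discrete delays that form a cascade at each end. Every feedback with finitely many delays is then strictly suboptimal.

We do not treat $T\le 3b$, and we do not describe the kernel near zeros of $\gamma$. In particular, the results give no information if the compatibility condition $J=0$ of \cite{KT} holds.

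For constant $h$ and $\gamma$, the obstacle problem that we obtain is the optimality system of Robbins' example of a third-order state constraint \cite{Ro}. Its self-similar solution, and hence the ratio $\rho$, go back to that paper; see also \cite{Mi}, and \cite{ZB} for chattering in general. We prove the facts about this problem that we need, since our coefficients have little regularity. For this we use local energy estimates in the spirit of \cite{Be} and the blow-up method for obstacle problems \cite{Ca}. The new steps are the reduction of delay optimization to this problem and the proof that sign changes force cascades.

Section \ref{S2} collects the basic facts on \eqref{state} and \eqref{OP}. In Section \ref{S3} we derive the equation of order six and a second-order condition. Section \ref{S4} treats the obstacle problem. The two theorems are proved in Sections \ref{S5} and \ref{S6}, and Section \ref{S7} extends them to reaction-diffusion systems with periodic boundary conditions.

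\section{The delay equation with a measure as kernel}\label{S2}
For an interval $I$, let $BV^k(I)$ be the space of $v\in W^{k,\infty}(I)$ such that $v^{(k)}$ has bounded variation. Its norm is $\|v\|_{W^{k,\infty}}+\operatorname{Var}v^{(k)}$. We set $BV=BV^0$ and $X=BV^3(0,T;\R^n)$, so that $X$ contains $C^4([0,T];\R^n)$. The following assumption is in force throughout.

\begin{assumption}\label{A1}
The functions $f$, $\varphi$, and $g$ are of class $C^\infty$, and there is $c_f$ with $\langle Df(x)v,v\rangle\ge-c_f|v|^2$ for all $x,v\in\R^n$. Moreover, $T>3b$ and $x_d\in X$.
\end{assumption}

We write
\[
(\mu*v)(t)=\int v(t-s)\,d\mu(s),\quad(\check\mu*v)(t)=\int v(t+s)\,d\mu(s),\quad F_\mu(t)=\mu([0,t]),
\]
where $\mu$ is extended by zero outside $[0,b]$. For $v\in BV$ we have
\begin{equation}\label{conv}
\|\mu*v\|_{BV}\le\|\mu\|\,\|v\|_{BV},\qquad\|\mu*v\|_{L^\infty}\le\|F_\mu\|_\infty\|v\|_{BV},
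\end{equation}
and likewise for $\check\mu*v$. The second inequality follows by integration by parts.

For $x=x[\mu]$, the adjoint state $p$ and the switching function $\lambda$ are defined by
\begin{align}
&-\dot p+Df(x)^\top p=A^\top\check\mu*p+x-x_d\ \mbox{ in }(0,T),\qquad p=0\ \mbox{ in }[T,\infty),\label{adj}\\
&\lambda(s)=\int_0^T\langle p(t),Ax(t-s)\rangle\,dt,\qquad s\in[0,b].\label{lam}
\end{align}
We also need the linearized equation
\begin{equation}\label{lin}
\dot z+Df(x)z=A\,\mu*z+v\ \mbox{ in }(0,T),\qquad z=0\ \mbox{ in }[-b,0].
\end{equation}
The next proposition is standard; compare \cite{CMT1}.

\begin{proposition}\label{P1}
Equations \eqref{state} and \eqref{adj} have unique Lipschitz solutions. On bounded sets of pairs $(\mu,x_d)\in\M\times X$, they are bounded in $W^{1,\infty}$, and in the supremum norm they are Lipschitz continuous with respect to the distance
\begin{equation}\label{dist}
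\|F_\mu-F_{\tilde\mu}\|_\infty+\|x_d-\tilde x_d\|_X .
\end{equation}
The functional $j$ is smooth on $\M$. If $z$ solves \eqref{lin} with $v=A\,\eta*x$, then
\begin{equation}\label{Dj}
j'(\mu)\eta=\int\lambda\,d\eta,\qquad
j''(\mu)[\eta,\eta]=\int_0^T\big\{|z|^2+\langle p,2A\,\eta*z-D^2f(x)(z,z)\rangle\big\}\,dt .
\end{equation}
Weak$^*$ convergence of kernels implies uniform convergence of states, and \eqref{OP} has a global minimizer. Every local minimizer in the norm of $\M$ satisfies
\begin{equation}\label{FO}
|\lambda|\le\nu,\qquad\lambda=-\nu\ \mbox{ on }\operatorname{supp}\mu^+,\qquad\lambda=\nu\ \mbox{ on }\operatorname{supp}\mu^- .
\end{equation}
\end{proposition}
\begin{proof}
The contraction principle gives a unique local solution. By Assumption \ref{A1}, $\frac{d}{dt}|x(t)|^2\le C(1+\sup_{s\le t}|x(s)|^2)$, where $C$ depends on $\|\mu\|$. Gronwall's inequality yields global existence and the bounds. It also gives $\|z\|_\infty\le C\|v\|_{L^1}$ for \eqref{lin} and, after time reversal, the bounds for $p$. The difference of two states solves a linear equation with the forcing $A(\mu-\tilde\mu)*\tilde x$. Hence \eqref{conv} gives its Lipschitz estimate, and $p$ is treated in the same way.

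By the implicit function theorem in $C([-b,T];\R^n)$, the map $\mu\mapsto x[\mu]$ is smooth. Its first derivative in the direction $\eta$ is $z$, and its second derivative solves \eqref{lin} with $v=2A\,\eta*z-D^2f(x)(z,z)$. For any solution of \eqref{lin}, its $L^2$ product with $x-x_d$ equals $\int_0^T\langle p,v\rangle dt$. This proves \eqref{Dj}.

The assertion on weak$^*$ convergence follows from the Arzel\`a--Ascoli theorem and uniqueness. The direct method then gives a minimizer. A local minimizer satisfies $\int\lambda\,d(\tilde\mu-\mu)+\nu\|\tilde\mu\|-\nu\|\mu\|\ge0$ for all $\tilde\mu$. The choices $\tilde\mu=\mu\pm\delta_s$ and $\tilde\mu=0$ give \eqref{FO}.
\end{proof}

\section{Differentiation with respect to the delay}\label{S3}
Let $\mu\in\M$ be arbitrary, let $J$ be given by \eqref{J}, and define the Lipschitz function
\begin{equation}\label{gamma}
\gamma(s)=|AJ|^2-\langle p(s),D^2f(x(s))(AJ,AJ)\rangle,\qquad s\in[0,b].
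\end{equation}

\subsection{The sixth derivative of the switching function}
We must keep track of the dependence on the data. A function $v$ that depends on $(\mu,x_d)$ is said to be of class $\B^k(I)$ if, on bounded subsets of $\M\times X$, it is bounded in $BV^k(I)$ and Lipschitz continuous in $W^{k,\infty}(I)$ with respect to \eqref{dist}.

These classes are closed under sums, products, and composition with smooth functions. One-sided limits of a member of $\B^0$, viewed as constant functions, are again members. Members of $\B^k$ on adjacent intervals can be joined if their derivatives of order less than $k$ match. We use two further rules.

(R1) If $v\in\B^k(\alpha,\beta)$, then $\mu*v\in\B^k(\alpha+b,\beta)$ and $\check\mu*v\in\B^k(\alpha,\beta-b)$. This follows from \eqref{conv}.

(R2) If $w\in\B^l(\R)$ vanishes outside $[\alpha,\beta]$ and $v\in\B^k(\alpha,\beta+b)$, then $s\mapsto\int\langle v(t+s),w(t)\rangle dt$ is of class $\B^{k+l+1}(0,b)$. To see this, extend $v$ by its Taylor polynomials at the endpoints. Up to sign and reflection, the derivative of order $k+l+1$ is the convolution of the measure $v^{(k+1)}$ with $w^{(l)}$. It is also the convolution of the measure $w^{(l+1)}$ with $v^{(k)}$. The first form controls the $BV$ norm and the dependence on $w$, and the second controls the dependence on $v$.

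\begin{lemma}\label{Lreg}
With $t_+=\max(t,0)$, we have
\begin{align*}
&x-Jt_+\in\B^2(-b,T),\qquad x^{(3)}-AJ\mu\in\B^0(0,T),\qquad x\in\B^3(b,T)\cap\B^4(2b,T),\\
&p\in\B^1(0,\infty)\cap\B^2(0,T)\cap\B^3(0,T-b),\qquad\langle p^{(4)},AJ\rangle+\gamma\mu\in\B^0(0,b).
\end{align*}
\end{lemma}
\begin{proof}
By Proposition \ref{P1}, $x$ and $p$ are of class $\B^0$. Equation \eqref{state} and (R1) give first $x\in\B^1(-b,T)$ and then $x\in\B^2(0,T)$. Removing the jump of $\dot x$ at $0$ gives the first claim. Since $(\mu*t_+)''=\mu$, it follows that $(\mu*x)''-J\mu\in\B^0(0,T)$. Differentiating \eqref{state} twice, we get the second claim. As $\mu$ vanishes on $(b,T)$, we have $x\in\B^3(b,T)$. One more use of \eqref{state} gives $x\in\B^4(2b,T)$.

Three successive applications of \eqref{adj} and (R1) give the three classes for $p$. In particular, $\check\mu*p\in\B^3(0,T-2b)$, and $T-2b>b$. We differentiate \eqref{adj} three times on $(0,b)$. All resulting terms on the right-hand side are of class $\B^0$, except those containing $x^{(3)}$. Thus, modulo $\B^0(0,b)$,
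\[
\langle p^{(4)},AJ\rangle\equiv\langle p,D^2f(x)(x^{(3)},AJ)\rangle-\langle x^{(3)},AJ\rangle\equiv-\gamma\mu .
\]
\end{proof}

Since $T>3b$, we can fix $\chi_1,\chi_2,\chi_3\in C_c^\infty(\R)$ whose sum is $1$ on $[0,T]$ and whose supports lie in $(-\infty,T-2b)$, $(b,T-b)$, and $(2b,\infty)$, respectively. Then $\chi_1=1$ on $[0,b]$.

\begin{theorem}\label{Tsix}
The switching function is of class $\B^5(0,b)$, and there is $h\in\B^0(0,b)$ such that
\begin{equation}\label{six}
\lambda^{(6)}=h-\gamma\mu\quad\mbox{as measures on }(0,b).
\end{equation}
\end{theorem}
\begin{proof}
Extend $\varphi$ smoothly to $\R$. Let $y=x-\varphi$ on $[0,T]$ and $y=0$ for $t<0$, and continue $y$ beyond $T$ by its cubic Taylor polynomial. Then
\[
\lambda(s)=\int_0^T\langle p(t),A\varphi(t-s)\rangle\,dt+\int_0^\infty\langle p(t+s),Ay(t)\rangle\,dt .
\]
The first integral belongs to every $\B^k$. In the second one we insert
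\[
y=\chi_1(y-Jt_+)+\chi_2y+\chi_3y+\chi_1Jt_+\quad\mbox{on }[0,T].
\]
By Lemma \ref{Lreg}, rule (R2) applies to the first three summands with $(k,l)=(3,2)$, $(2,3)$, and $(1,4)$. Their contributions are of class $\B^6$. The contribution of the last summand has the second derivative
\[
\langle p(s),AJ\rangle+\int_0^\infty\langle p(t+s),AJ\rangle\,(t\chi_1)''(t)\,dt .
\]
This integral belongs to every $\B^k$, because $(t\chi_1)''$ has compact support in $(0,\infty)$ when restricted to that interval. Hence $\lambda''-\langle p,AJ\rangle\in\B^4(0,b)$, and Lemma \ref{Lreg} gives the assertion.
\end{proof}

\subsection{A second-order condition}
The function $\gamma$ plays the role of the generalized Legendre--Clebsch coefficient in singular optimal control.

\begin{proposition}\label{Psecond}
Let $\eta\in\M$ annihilate all polynomials of degree at most two, and set $w(t)=\frac12\int(t-s)_+^2\,d\eta(s)$. Then, with $C$ independent of $\eta$,
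\[
\Big|j''(\mu)[\eta,\eta]-\int_0^b\gamma w^2\,ds\Big|\le C\|w\|_{L^1}^2 .
\]
\end{proposition}
\begin{proof}
We have $w'''=\eta$, and $w$ vanishes outside the convex hull of $\operatorname{supp}\eta$. Put $W=\|w\|_{L^1}$ and $y=x-Jt_+\in W^{2,\infty}(-b,T)$. Then $\eta*x=\frac{d}{dt}(Jw+w*\ddot y)$, so that
\[
Z(t):=\int_0^tA\,\eta*x\,ds=AJw(t)+O(W)\quad\mbox{uniformly on }[0,T].
\]
Set $Z=0$ for $t<0$, and let $z$ be as in \eqref{Dj}. The function $z-Z$ solves \eqref{lin} with $v=A\mu*Z-Df(x)Z$, and $\|v\|_{L^1}\le CW$. Hence $z=AJw+O(W)$ uniformly. It follows that
\[
\int_0^T\big\{|z|^2-\langle p,D^2f(x)(z,z)\rangle\big\}\,dt=\int_0^b\gamma w^2\,ds+O(W^2).
\]
The remaining term in \eqref{Dj} is $2\int G\,d\eta=-2\int G'''w\,ds$, where
\[
G(s)=\int_0^T\langle p(t+s),Az(t)\rangle\,dt .
\]
It suffices to show $\|G'''\|_\infty\le CW$. We split $z=\sum\chi_iz$ and use Lemma \ref{Lreg}. For $\chi_1z$, the function $p^{(3)}$ is bounded on $(0,T-b)$ and $\|z\|_{L^1}\le CW$. For $\chi_2z$, the derivative $p^{(3)}$ is a finite measure on $(0,T)$ and $|z|\le CW$ on $(b,T)$.

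For $\chi_3z$, we continue $z$ as a constant beyond $T$ and move one derivative onto $\chi_3z$. Now $\ddot p$ is a finite measure on $(0,\infty)$. On $(2b,T)$ we have $\eta*x=w*x^{(3)}=O(W)$, so \eqref{lin} gives $|z|+|\dot z|\le CW$ there. This completes the bound.
\end{proof}

\begin{corollary}\label{Cneg}
If $\mu$ is a local minimizer and $\gamma(a)<0$, then some neighborhood of $a$ contains at most three points of $\operatorname{supp}\mu$.
\end{corollary}
\begin{proof}
Suppose that a relatively open interval $I\ni a$ contains four such points. Then there is a bounded Borel function $\psi$, vanishing outside $I$, such that $\eta=\psi\mu$ is nonzero and annihilates quadratic polynomials. For small $|\varepsilon|$, the norm $\|\mu+\varepsilon\eta\|$ is affine in $\varepsilon$. Hence $j''(\mu)[\eta,\eta]\ge0$. Since $w\neq0$ and $\|w\|_{L^1}^2\le|I|\,\|w\|_{L^2}^2$, this contradicts Proposition \ref{Psecond} if $I$ is short.
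\end{proof}

\section{An obstacle problem of order six}\label{S4}
The results of this section do not involve the delay equation. If the zeros of $u\in BV^5(0,r)$ accumulate at $0$, then
\begin{equation}\label{flat}
u^{(i)}(0^+)=0\quad(0\le i\le5),\qquad u(s)=\frac1{120}\int_{(0,s)}(s-t)^5\,du^{(5)}(t).
\end{equation}
Indeed, by Taylor's formula a first nonzero one-sided derivative would exclude zeros near $0$.

\begin{lemma}\label{Lcontact}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $I=(s-r,s+r)$, $h_0>0$, and let $u\in BV^5(I)$ satisfy $u\ge0$ and $u\,u^{(6)}\ge h_0u$ as measures.

{\rm(i)} If $u$, $u'$, and $u''$ vanish at both ends of $I$, then $u=0$ in $I$.

{\rm(ii)} If $u\le\varepsilon_0h_0r^6$ in $I$, then $u(s)=0$.
\end{lemma}
\begin{proof}
(i) Integration by parts gives $\int_I(|u'''|^2+h_0u)\le0$.

(ii) By scaling, let $s=0$ and $r=h_0=1$. Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I'=(-\frac12,\frac12)$. Put $n_i=\|\zeta^iu^{(i)}\|_{L^2(I)}$. Testing the inequality with $\zeta^6$ gives
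\[
n_3^2+\int\zeta^6u\le Cn_3(n_0+n_1+n_2).
\]
Integration by parts shows $n_i^2\le n_{i-1}n_{i+1}+Cn_{i-1}n_i$ for $i=1,2$. Hence $n_1+n_2\le\delta n_3+C_\delta n_0$ for every $\delta>0$, and therefore $\int_{I'}(|u'''|^2+u)\le C\varepsilon_0^2$. By Ehrling's lemma,
\[
\|u\|_{L^\infty(I')}\le\delta\|u'''\|_{L^2(I')}+C_\delta\|u\|_{L^1(I')}\le C\delta\varepsilon_0+CC_\delta\varepsilon_0^2 .
\]
Choose first $\delta$ and then $\varepsilon_0$ so small that this is at most $2^{-6}\varepsilon_0$. Then the hypothesis holds with $r/2$ in place of $r$. Iteration gives $u(0)=0$.
\end{proof}

The number \eqref{rho} satisfies $\rho+\rho^{-1}=1+\sqrt6$. We also set
\[
\theta=\frac{5+2\sqrt6}{15+4\sqrt6}\sqrt{3+2\sqrt6}\approx1.122 .
\]
The next lemma identifies Robbins' self-similar solution.

\begin{lemma}\label{Lself}
Let $U\in BV^5(0,2)$ satisfy $U\ge0$ and $U^{(6)}=1-\Pi$, where the measure $\Pi$ is concentrated on the zeros of $U$. Suppose that the zeros in $(0,1]$ form a sequence $1=z_0>z_1>\dots\to0$ with $U''(z_i)>0$. Then $z_i=\rho^i$ and $\Pi(\{\rho\})=\theta\rho$.
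\end{lemma}
\begin{proof}
(i) {\it One arc.} The function $U^{(5)}U'-U^{(4)}U''+\frac12(U''')^2-U$ is constant between zeros. It is continuous at the zeros, where $U'=0$, and it tends to $0$ at the origin by \eqref{flat}. Hence
\begin{equation}\label{ham}
(U''')^2=2U''U^{(4)}\quad\mbox{at every }z_i.
\end{equation}
Put $L_i=z_i-z_{i+1}$. For $0\le y\le1$ we can write
\[
720\,U(z_{i+1}+L_iy)=L_i^6\,y^2(1-y)^2\big(P_i(1-y)+Q_iy-y(1-y)\big),\qquad P_i,Q_i>0 .
\]
Omitting the index, we have at the left end of this arc
\[
720\,(U'',U''',U^{(4)})=\big(2PL^4,\ 6(Q-3P-1)L^3,\ 24(3P-2Q+3)L^2\big).
\]
Thus \eqref{ham} reads $3(P+Q-1)^2=8PQ$. Define
\[
c=\sqrt{8/3},\qquad\xi=\frac{P+Q-1}{cP},\qquad D(\xi)=1-c\xi+\xi^2>0 .
\]
Then $\xi^2=Q/P\ne0$, $P=1/D(\xi)$, and $Q=\xi^2/D(\xi)$. Up to a fixed positive factor, the quotient $U'''/(U'')^{3/4}$ at the left end equals
\[
\omega(\xi)=(c\xi-4)D(\xi)^{-1/4}.
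\]
Reflection exchanges $P$ and $Q$, so its value at the right end is $-\omega(1/\xi)$.

(ii) {\it Matching the arcs.} Continuity of $U''$ and $U'''$ at $z_{i+1}$ gives
\begin{equation}\label{match}
\omega(\xi_i)=-\omega(1/\xi_{i+1}),\qquad(L_{i+1}/L_i)^4=P_i/Q_{i+1}.
\end{equation}
Since $c^2=8/3$, we have $\omega'(\xi)=\frac c2\xi^2D(\xi)^{-5/4}$. Thus $\omega$ is an increasing homeomorphism of $\R$. Consequently, $\Phi(\xi)=\omega^{-1}(-\omega(1/\xi))$ is an orientation preserving homeomorphism of the circle $\R\cup\{\infty\}$, and $\xi_i=\Phi(\xi_{i+1})$.

The points $0$ and $\infty$ are not fixed by $\Phi$. For other points, the fixed point equation is
\[
c\xi-4+(c/\xi-4)|\xi|^{1/2}=0 .
\]
It has no negative solution. For $\xi=R^2$ with $R>0$, it becomes $c(R^3+1)=4R(R+1)$, that is, $R+R^{-1}=1+\sqrt6$. Hence the fixed points are $\rho^{2}$ and $\rho^{-2}$. At these points,
\[
\Phi'(\xi)=\frac{\omega'(1/\xi)}{\xi^2\omega'(\xi)}=\xi^{-7/2}.
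\]
The map $\Phi$ preserves each of the two arcs between its fixed points. Therefore $(\xi_i)$ is monotone along an arc and converges to a fixed point.

If the limit were $\rho^2$, then \eqref{match} would give $L_{i+1}/L_i\to\rho^{-1}>1$, although $\sum L_i=1$. So the limit is $\rho^{-2}$. Near this point $\Phi$ is a contraction with constant at most $\frac12$. For large $i$ we obtain $|\xi_i-\rho^{-2}|\le2^{-l}|\xi_{i+l}-\rho^{-2}|$ for all $l$. Hence $\xi_i=\rho^{-2}$ for large $i$, and then for all $i$. By \eqref{match}, $L_{i+1}=\rho L_i$, and $z_i=\rho^i$.

(iii) {\it The mass.} At the left and right ends of an arc, $U^{(5)}$ equals $L(Q-P-3)/6$ and $L(Q-P+3)/6$, respectively. Here $Q-P=(\rho^{-2}-\rho^2)/(\rho^{-2}+\rho^2-c)$. Therefore
\[
\frac{U^{(5)}(\rho^-)-U^{(5)}(\rho^+)}{\rho}=\frac{\rho^{-1}-\rho}2-\frac{\rho^{-1}+\rho-2}6\,(Q-P)=\theta .
\]
\end{proof}

\begin{proposition}\label{Pcascade}
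Let $u\in BV^5(0,r)$ satisfy $u\ge0$ and $u^{(6)}=h-\pi$, where $\pi\ge0$ is concentrated on the zeros of $u$, and $h$ is bounded with $h(0^+)=h_0>0$. Suppose that the zeros of $u$ accumulate at $0$. Then either $u=0$ near $0$, or the zeros near $0$ form a sequence $s_k\downarrow0$ with
\[
s_{k+1}/s_k\to\rho,\qquad\pi(\{s_k\})/s_k\to\theta h_0 .
\]
\end{proposition}
\begin{proof}
We may assume $h_0=1$ and $\frac12\le h\le2$. By \eqref{flat} and $u(2s)\ge0$, we have $\pi((0,s])\le Cs$ for small $s$. Hence
\begin{equation}\label{growth}
|u^{(i)}(s)|\le Cs^{6-i},\qquad0\le i\le5 .
\end{equation}
Suppose that $u$ does not vanish identically near $0$. By Lemma \ref{Lcontact}(i), $u''>0$ at each zero. Thus the zeros are isolated and form a sequence $s_k\downarrow0$.

Let $u_k(\sigma)=s_k^{-6}u(s_k\sigma)$ and $\pi_k(E)=s_k^{-1}\pi(s_kE)$. Along a subsequence, $u_k\to U$ in $C^4[0,2]$ and $\pi_k\to\Pi$ weakly$^*$. The limit satisfies \eqref{growth}, $U\ge0$, $U(1)=0$, $U^{(6)}=1-\Pi$, and $U\Pi=0$.

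The function $U$ vanishes on no interval. Otherwise Lemma \ref{Lcontact}(ii) would force $u_k$ to vanish on a smaller interval for large $k$. By Lemma \ref{Lcontact}(i), $U''>0$ at all zeros in $(0,2)$. There is no smallest positive zero $z$, since \eqref{growth} would give $U=\sigma^6/720$ on $(0,z)$. So Lemma \ref{Lself} applies to $U$.

For large $k$, the function $u_k$ is strictly convex in fixed neighborhoods of $\rho$ and $1$, and positive between them. It thus has at most one zero in each neighborhood. It does have a zero near $\rho$, because $\Pi(\{\rho\})>0$. This zero is $s_{k+1}/s_k$. Hence $s_{k+1}/s_k\to\rho$ and $\pi(\{s_{k+1}\})/s_k\to\theta\rho$. These limits do not depend on the subsequence.
\end{proof}

\section{Structure of optimal kernels}\label{S5}
We say that $\mu$ has a \emph{cascade of intensity} $k_*\ne0$ to the right of $a$ if its restriction to some interval $(a,a+r)$ is $\sum_{i\ge1}\kappa_i\delta_{\tau_i}$, where $\tau_i$ tends strictly monotonically to $a$ and
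\[
\frac{|\tau_{i+1}-a|}{|\tau_i-a|}\to\rho,\qquad\frac{\kappa_i}{|\tau_i-a|}\to\theta k_* .
\]
Cascades to the left of $a$ are defined in the same way.

\begin{theorem}[Structure]\label{T1}
Let Assumption \ref{A1} hold, let $\mu$ be a local minimizer of \eqref{OP} with support $K$, and let $\gamma$ and $h$ be given by \eqref{gamma} and \eqref{six}.

{\rm(i)} $K$ has no accumulation point in $\{\gamma<0\}$.

{\rm(ii)} On $\{\gamma>0\}$, the nonatomic part of $\mu$ is $(h/\gamma)\,1_K\,ds$.

{\rm(iii)} Suppose that $K$ accumulates at $a$ from the right and $h(a^+)\ne0$. Then $\gamma(a)>0$. Either $\mu=(h/\gamma)\,ds$ on some interval $(a,a+r)$, or $\mu$ has a cascade of intensity $h(a^+)/\gamma(a)$ to the right of $a$.

{\rm(iv)} If $h(a^+)=0$ and $\gamma(a)>0$, then $|\mu|((a,a+r))=o(r)$ as $r\downarrow0$.

\noindent Statements {\rm(iii)} and {\rm(iv)} also hold to the left of $a$, with $h(a^-)$.
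\end{theorem}
\begin{proof}
Statement (i) follows from Corollary \ref{Cneg}.

Let $K$ accumulate at $a$ from the right. Relations \eqref{FO} and \eqref{six} are unchanged if $\mu$, $\lambda$, and $h$ change sign, so we may assume $\lambda(a)=-\nu$. Near $a$ we then have $\mu\ge0$, and $u=\lambda+\nu\ge0$ vanishes on $K$. By \eqref{flat}, $\lambda^{(5)}(a^+)=0$ and
\begin{equation}\label{moment}
0\le120\,u(s)=\int_{(a,s)}(s-t)^5\big(h(t)\,dt-\gamma(t)\,d\mu(t)\big),
\end{equation}
with equality for $s\in K$ close to $a$. The left side is treated by reflection.

(ii) Let $E$ be the set of accumulation points of $K$ in $(0,b)$ at which $v=\lambda^{(5)}$ is continuous. Then $K\setminus E$ is countable, and $v=0$ on $E$. For $y\ne0$, the function $1_{\{v>y\}}$ is constant near each point of $E$. The coarea formula gives $|Dv|(E)=\int_\R|D1_{\{v>y\}}|(E)\,dy=0$. By \eqref{six}, $\gamma\mu=h\,ds$ on $E$.

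(iii) If $\gamma(a)=0$, then $|\gamma(t)|\le C(t-a)$. Since $\mu((a,s))\to0$, the part of \eqref{moment} containing $\mu$ is then $o((s-a)^6)$. For $s\in K$ this contradicts $h(a^+)\ne0$. In view of (i), we conclude $\gamma(a)>0$. Equality in \eqref{moment} now shows $h(a^+)>0$. Proposition \ref{Pcascade} with $\pi=\gamma\mu$ gives the alternative.

(iv) There is nothing to prove unless $K$ accumulates at $a$ from the right. In that case, \eqref{moment} with $s=a+2r$ gives $r^5\mu((a,a+r))=o(r^6)$.
\end{proof}

\section{Sign changes force infinitely many delays}\label{S6}
We now consider targets close to the state $x_\circ=x[\mu_\circ]$ of a distributed kernel $\mu_\circ=k_\circ\,ds$. Let $J_\circ$ be the corresponding vector \eqref{J}, and set $\gamma_\circ=|AJ_\circ|^2$.

\begin{assumption}\label{A2}
The density $k_\circ$ belongs to $C^1[0,b]$, and $[0,b]$ is a finite union of intervals on each of which $k_\circ\ge0$ or $k_\circ\le0$. Moreover, $AJ_\circ\ne0$, and $\mu_\circ$ is the only kernel in $\M$ with the state $x_\circ$.
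\end{assumption}

The last condition says that $\eta=0$ is the only measure with $A\,\eta*x_\circ=0$ in $(0,T)$. For constant $\varphi$ it follows from $AJ_\circ\neq0$; see Example \ref{Ex}. By Lemma \ref{Lreg}, $x_\circ\in X$. We consider all targets with
\begin{equation}\label{ball}
\|x_d-x_\circ\|_X\le\nu .
\end{equation}
Limits as $\nu\to0$ are uniform with respect to these targets and their global minimizers $\mu$. To prove this, we argue along arbitrary sequences and omit the index.

\begin{lemma}\label{Lrate}
Under Assumption \ref{A2} and \eqref{ball}, global minimizers satisfy
\[
\|F_\mu-F_{\mu_\circ}\|_\infty+\|h-\gamma_\circ k_\circ\|_{L^\infty}+\|\gamma-\gamma_\circ\|_\infty=o(\nu^{1/7})\quad\mbox{as }\nu\to0 .
\]
\end{lemma}
\begin{proof}
Put $\eta=\mu-\mu_\circ$, $F=F_\eta$, $z=x-x_\circ$, and $e=\|z\|_{L^2(0,T)}$.

(i) {\it The state.} Comparing the costs of $\mu$ and $\mu_\circ$, we find
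\[
\|\mu\|\le\|\mu_\circ\|+C\nu,\qquad e^2\le4\nu(\|\mu_\circ\|-\|\mu\|)+C\nu^2 .
\]
Every weak$^*$ limit of the minimizers has the state $x_\circ$ and therefore equals $\mu_\circ$. By lower semicontinuity, $\|\mu\|\to\|\mu_\circ\|$. Hence $e=o(\nu^{1/2})$, and
\[
r:=e^{2/7}+\nu=o(\nu^{1/7}).
\]

(ii) {\it Interpolation.} The state equations give $A\,\eta*x_\circ=\dot z+f(x)-f(x_\circ)-A\mu*z$. Thus $Z(t)=\int_0^tA\,\eta*x_\circ\,ds$ satisfies $\|Z\|_{L^2}\le Ce$. Write $\dot x_\circ=J_\circ1_{\{t>0\}}+y$, where $y\in BV^1(-b,T)$ by Lemma \ref{Lreg}. Then
\begin{equation}\label{Z}
\dot Z=A\,\eta*x_\circ,\qquad\ddot Z=AJ_\circ F+A\,\eta*y\qquad\mbox{in }(0,T).
\end{equation}
Set $N=|F(b)|+\|\eta*y\|_\infty$. Consider smooth functions $\psi$ with $|\psi|\le1$ and $|\psi^{(i)}|\le Cr^{-i}$ for $i\le3$, such that $\psi'$ has compact support in $(0,b)$ of measure at most $Cr$. We have $\int\psi\,d\eta=\psi(b)F(b)-\int\psi'F\,ds$. Testing the second equation in \eqref{Z} with $\psi'AJ_\circ$ gives
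\begin{equation}\label{test}
\Big|\int\psi\,d\eta\Big|\le C(N+er^{-5/2})\le C(N+r).
\end{equation}

Fix $s\in[0,b]$, and let $I=[s-r,s+r]\cap[0,b]$. Since $k_\circ$ has finitely many sign changes, there is such a function $\psi$ that vanishes on $I$ and satisfies $\psi k_\circ=|k_\circ|$ outside a set of measure $Cr$. Therefore
\[
|\mu|(I)\le\|\mu\|-\int\psi\,d\mu\le\|\mu\|-\|\mu_\circ\|+Cr-\int\psi\,d\eta\le C(N+r).
\]
Also $|\mu_\circ|(I)\le Cr$. We apply \eqref{test} once more, to a function that agrees with $1_{[0,s]}$ outside $I$, and obtain
\begin{equation}\label{FN}
\|F\|_\infty\le C(N+r).
\end{equation}

(iii) {\it Removing $N$.} Suppose that $\|F\|_\infty/r\to\infty$ along a subsequence. We may assume that $F/\|F\|_\infty\to G$ weakly$^*$ in $L^\infty(0,b)$ and that $F(b)/\|F\|_\infty\to G_b$. For each Lipschitz function $v$ on $[-b,T]$, integration by parts gives
\[
\frac{(\eta*v)(t)}{\|F\|_\infty}\to(Lv)(t):=G_b\,v(t-b)+\int_0^bG(s)\dot v(t-s)\,ds .
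\]
The convergence is uniform on $[0,T]$, since translations of $\dot v$ are continuous in $L^1$.

As $e/\|F\|_\infty\to0$, equations \eqref{Z} yield $ALx_\circ=0$ in $(0,T)$ and $AJ_\circ G+ALy=0$ in $(0,b)$. The function $Ly$ is Lipschitz because $\dot y\in BV$. Hence $G$ is Lipschitz. There is thus $\eta_\infty\in\M$ with distribution function $G$ on $(0,b)$ and total mass $G_b$, and $Lv=\eta_\infty*v$. Assumption \ref{A2} gives $\eta_\infty=0$. It follows that $N/\|F\|_\infty\to0$, which contradicts \eqref{FN}. We conclude that $\|F\|_\infty=O(r)$.

Finally, the pair $(\mu_\circ,x_\circ)$ has $p=0$ and $\lambda=0$, so its coefficients are $\gamma_\circ$ and $\gamma_\circ k_\circ$. The remaining estimates follow because $h$ and $\gamma$ are of class $\B^0$.
\end{proof}

\begin{theorem}[Forced cascades]\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $0<\alpha<s_0<\beta<b$, that $s_0$ is the only zero of $k_\circ$ in $[\alpha,\beta]$, and that $k_\circ'(s_0)\ne0$. Then there is $\nu_0>0$ such that, for $0<\nu<\nu_0$ and every target with \eqref{ball}, every global minimizer of \eqref{OP} has the form
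\[
\mu|_{[\alpha,\beta]}=\frac h\gamma\,1_{[\alpha,a_-]\cup[a_+,\beta]}\,ds+\sum_{i\in\mathbb Z}\kappa_i\delta_{\tau_i},\qquad\alpha<a_-<s_0<a_+<\beta .
\]
All $\kappa_i$ are nonzero, the delays $\tau_i$ increase strictly, and $\tau_i\to a_\pm$ as $i\to\pm\infty$. The two tails are cascades, to the right of $a_-$ and to the left of $a_+$. As $\nu\to0$, the density $h/\gamma$ tends uniformly to $k_\circ$, and
\[
a_\pm=s_0\pm(a_*+o(1))\,\ell,\qquad\ell=\Big(\frac{\nu}{|AJ_\circ|^2\,|k_\circ'(s_0)|}\Big)^{1/7},
\]
where $a_*>0$ is an absolute constant.
\end{theorem}
\begin{proof}
By the sign symmetry of \eqref{FO} and \eqref{six}, we may assume $k_\circ'(s_0)>0$. We work on a slightly larger compact interval in which $s_0$ is still the only zero. On it we use the variable $\sigma=(s-s_0)/\ell$ and set $V(\sigma)=\lambda(s)/\nu$. By Lemma \ref{Lrate}, $\gamma>0$ for small $\nu$, and $h/\gamma\to k_\circ$. Relations \eqref{FO} and \eqref{six} become
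\begin{equation}\label{V}
|V|\le1,\qquad V^{(6)}=\tilde h-\pi,\qquad V=\mp1\ \mbox{ on }\operatorname{supp}\pi^\pm .
\end{equation}
Here $\pi$ is a positive multiple of the rescaled measure $\gamma\mu$. By Lemma \ref{Lrate},
\begin{equation}\label{htilde}
\tilde h(\sigma)=\frac{h(s_0+\ell\sigma)}{\gamma_\circ k_\circ'(s_0)\ell}=\frac{k_\circ(s_0+\ell\sigma)}{k_\circ'(s_0)\ell}+o(1)
\end{equation}
uniformly. The function $u=1+V$ satisfies $0\le u\le2$ and $u\,u^{(6)}\ge\tilde hu$.

(i) {\it The distributed parts.} Let $\Lambda=2+2/\varepsilon_0$. For small $\nu$, \eqref{htilde} gives $\tilde h\ge2/\varepsilon_0$ for $\sigma\ge\Lambda-1$. Lemma \ref{Lcontact}(ii) with $r=1$ shows that $V=-1$ from $\sigma=\Lambda$ up to a point beyond $(\beta-s_0)/\ell$. In the same way, $V=1$ to the left of $-\Lambda$.

(ii) {\it The limit profile.} Let $\mathcal K$ be the convex set of $W\in H^3(-\Lambda,\Lambda)$ with $|W|\le1$, $W(\pm\Lambda)=\mp1$, and $W'=W''=0$ at $\pm\Lambda$. By (i), $V\in\mathcal K$. By \eqref{V},
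\[
\int_{-\Lambda}^\Lambda\big\{V'''(W-V)'''+\tilde h\,(W-V)\big\}\,d\sigma=\int(W-V)\,d\pi\ge0\qquad\forall\,W\in\mathcal K .
\]
Let $V_*$ be the unique minimizer of $\int_{-\Lambda}^\Lambda(\frac12|W'''|^2+\sigma W)\,d\sigma$ in $\mathcal K$. It satisfies the same variational inequality with $\sigma$ in place of $\tilde h$. Adding the two inequalities gives
\[
\|V-V_*\|_{H^3}\le C\varepsilon,\qquad\varepsilon:=\|\tilde h-\sigma\|_{L^\infty(-\Lambda,\Lambda)}\to0 .
\]
In particular, $V\to V_*$ in $C^2$. The limit problem is invariant under $W(\sigma)\mapsto-W(-\sigma)$, so $V_*$ is odd.

Let $a_*$ be the smallest number with $V_*=-1$ on $[a_*,\Lambda]$. It does not depend on the data, and it is positive because $V_*(0)=0$. Define $a$ in the same way for $V$. Uniform convergence gives $\liminf a\ge a_*$. On $[a_*,\Lambda+1]$ we have $u\to0$ uniformly and, eventually, $\tilde h\ge a_*/2$. Lemma \ref{Lcontact}(ii), with an arbitrarily small fixed radius, gives $\limsup a\le a_*$. Thus $a\to a_*$. We set $a_+=s_0+\ell a$.

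(iii) {\it The support in the gap is discrete.} Fix $\delta>0$ with $|V_*|<1$ on $[-\delta,\delta]$. For small $\nu$, this interval does not meet $\operatorname{supp}\pi$, and $\tilde h\ge\delta/2$ on $[\delta,\Lambda]$. Suppose that $\operatorname{supp}\pi$ has an accumulation point $\sigma_1\in[\delta,a)$. By Theorem \ref{T1}(iii), the measure has the sign of $\tilde h$ there, so $V(\sigma_1)=-1$. By \eqref{flat}, $u=u'=u''=0$ at $\sigma_1$, and the same holds at $a$. Lemma \ref{Lcontact}(i) gives $u=0$ on $[\sigma_1,a]$, contrary to the definition of $a$.

(iv) {\it The support accumulates at $a$ from the left.} Suppose that this fails along a subsequence. Since $u=0$ to the right of $a$, the derivatives of $u$ up to order four vanish at $a$, and $u^{(5)}(a^-)=\pi(\{a\})\ge0$. A positive value would make $u$ negative just to the left of $a$. Hence $u^{(5)}(a^-)=0$, and for $\sigma<a$
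\[
u(\sigma)=\int_{(\sigma,a)}\frac{(t-\sigma)^5}{120}(\tilde h\,dt-d\pi),\qquad
u''(\sigma)=\int_{(\sigma,a)}\frac{(t-\sigma)^3}{6}(\tilde h\,dt-d\pi).
\]
If $\operatorname{supp}\pi^+$ met $[\varepsilon,a)$, it would have a largest point $\sigma$ in this interval. Since $\tilde h(t)\ge t-\varepsilon$, the first formula would give $u(\sigma)>0$, contrary to \eqref{V}. So $\pi\le0$ on $[\varepsilon,a)$. The second formula now gives
\[
V''(\varepsilon)\ge(a-\varepsilon)^5/30 .
\]
In the limit, $V_*''(0)\ge a_*^5/30>0$. This is impossible because $V_*$ is odd.

(v) {\it Conclusion.} By (iii) and (iv), the support of $\mu$ in $[s_0,a_+)$ is an infinite sequence increasing to $a_+$. By Theorem \ref{T1}(iii), it is a cascade. There is no atom at $a_+$, since \eqref{flat} applies on both sides of this point. To the right of $a_+$, the function $\lambda$ is constant, so \eqref{six} gives $\mu=(h/\gamma)\,ds$. The same arguments for $-V(-\sigma)$ give the assertions to the left of $s_0$.
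\end{proof}

Let $v$ be the optimal value of \eqref{OP}. Let $v_m$ be the optimal value when $\mu$ is restricted to at most $m$ discrete delays with free positions and weights.

\begin{corollary}
In the situation of Theorem \ref{T2}, $v_m>v$ for every $m$, and $v_m\to v$. Every sequence of optimal kernels with at most $m$ delays, $m\to\infty$, has a subsequence that converges weakly$^*$ to a kernel of the form described in that theorem.
\end{corollary}
\begin{proof}
A weak$^*$ limit of measures supported at no more than $m$ points is again such a measure. Hence $v_m$ is attained, and $v_m>v$ by Theorem \ref{T2}. Every $\mu$ is a weak$^*$ limit of finitely supported measures of norm at most $\|\mu\|$. Proposition \ref{P1} therefore gives $v_m\to v$, and the limit points of optimal kernels are global minimizers.
\end{proof}

\begin{example}\label{Ex}\rm
Let $\varphi$ be constant and $AJ_\circ\ne0$. The function $y$ in \eqref{Z} then vanishes on $[-b,0]$. If $A\,\eta*x_\circ=0$, it follows that
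\[
AJ_\circ F_\eta(t)+\int_0^tF_\eta(s)A\dot y(t-s)\,ds=0\quad\mbox{in }(0,T).
\]
Gronwall's inequality gives $\eta=0$, so $\mu_\circ$ is identifiable. If in addition $k_\circ\in C_c^\infty(0,b)$, then $k_\circ*x_\circ$ is smooth on $[0,T]$, and so is $x_\circ$. The interior of the ball \eqref{ball} then contains polynomials.

A specific case is the scalar example of \cite[Section 5]{KT} with a free kernel,
\[
\dot x(t)=\int_{[0,1]}x(t-s)\,d\mu(s),\qquad x=1\ \mbox{ in }[-1,0],\qquad T>3 .
\]
Here $J_\circ=\int_0^1k_\circ\,ds$. Theorem \ref{T2} applies to every $k_\circ\in C_c^\infty(0,1)$ with nonzero integral, finitely many sign changes, and a simple zero. Thus, for every small $\nu$, even this linear equation has polynomial targets for which all optimal kernels contain infinitely many discrete delays. This property persists under small perturbations of the target in $C^4[0,T]$.
\end{example}

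\section{Extension to reaction-diffusion systems}\label{S7}
Let $\Omega=\R^d/\mathbb Z^d$, and replace \eqref{state} by
\begin{equation}\label{pde}
\partial_tx-\Delta x+f(x)=A\,\mu*x+g\ \mbox{ in }(0,T)\times\Omega,\qquad x=\varphi\ \mbox{ in }[-b,0]\times\Omega .
\end{equation}
We keep the assumptions on $f$ and $T$, and take $\varphi$ and $g$ smooth in all variables. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ in the definitions of $j$, $\lambda$, and $\gamma$ now refer to $L^2(\Omega;\R^n)$. The term $-\Delta p$ is added on the left of \eqref{adj}. With $H^q=H^q(\Omega;\R^n)$, the target is assumed to lie in $X_q=BV^3(0,T;H^q)$ for all $q\in\mathbb N$.

\begin{theorem}
Theorem \ref{T1} holds for \eqref{pde}. So does Theorem \ref{T2}, if \eqref{ball} is replaced by $\|x_d-x_\circ\|_{X_q}\le\nu$ for all $q\le1/\nu$.
\end{theorem}
\begin{proof}
The state equation enters the proofs of the two theorems only through Proposition \ref{P1}, Theorem \ref{Tsix}, Proposition \ref{Psecond}, and Lemma \ref{Lrate}. We give the changes in these four statements.

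(i) In Proposition \ref{P1}, the inequality for the squared Euclidean norm of $x$ holds with $\partial_t-\Delta$ in place of $d/dt$. The maximum principle and Gronwall's inequality bound $x$ in $L^\infty$. Let $q>d/2$. Then $H^q$ is an algebra on which the heat semigroup is contractive, and Moser's estimate gives
\[
\|f(x)\|_{H^q}\le C(\|x\|_{L^\infty})(1+\|x\|_{H^q}).
\]
Hence the contraction, Gronwall, and implicit function arguments apply to Duhamel's formula in each such $H^q$. The bounds in $H^{q+2}$ and the equations bound $\partial_tx$ and $\partial_tp$ in $H^q$. The compact embedding $H^{q+1}\subset H^q$ allows the use of the Arzel\`a--Ascoli theorem.

(ii) In the definition of $\B^k$, we require the estimates with values in each $H^q$, on sets of data that are bounded in $\M$ and in every $X_q$. In \eqref{dist} we use $X_{q'}$, where $q'$ may depend on $q$. All rules for these classes remain valid, and $\Delta$ maps $\B^k$ into itself. At each step of Lemma \ref{Lreg}, the new terms $\Delta x$ and $\Delta p$ are therefore in the class already known for $x$ and $p$. They do not contribute to the terms containing $\mu$. Thus Lemma \ref{Lreg} and Theorem \ref{Tsix} hold with the same proofs.

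(iii) In Proposition \ref{Psecond}, the forcing of $z-Z$ contains the additional term $\Delta Z$. Since $Z=AJw+O(W)$ in every $H^q$, this term has norm $O(W)$ in $L^1(0,T;H^q)$. Hence $z=AJw+O(W)$ in every $H^q$. In particular, $\Delta z=O(W)$ on $(2b,T)$, and the rest of the proof is unchanged.

(iv) In Lemma \ref{Lrate}, the function $Z$ contains the additional term $-\int_0^t\Delta z\,ds$. Its norm is therefore $O(e)$ in $L^2(0,T;H^{-2})$. This suffices: in step (ii) it is paired only with the smooth function $AJ_\circ$, and in step (iii) only its convergence as a distribution is used. Finally, along any sequence $\nu\to0$ and for each fixed $q$, we eventually have $\|x_d-x_\circ\|_{X_q}\le\nu$. The Lipschitz estimates for $h$ and $\gamma$ thus apply as before.
\end{proof}

\end{document}
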